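# Individual adaptation without a floor: a sharp step size threshold for adaptive MCMC in variable selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Individual adaptation is an adaptive Markov chain Monte Carlo method for Bayesian variable selection which learns an addition and a deletion probability for every variable. Its known convergence results require these probabilities to stay above a positive floor and below a ceiling smaller than one. We show that the floor can be removed. The algorithm and its accelerated versions remain ergodic, and satisfy a Strong Law of Large Numbers, whenever the $i$-th step size is $o(i^{-1/2})$. We give finite-time error bounds that are uniform in the floor. An example with four variables shows that their rates are sharp and that ergodicity can fail for step sizes proportional to $i^{-1/2}$. A second example shows that the ceiling cannot be removed.

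## 1 Introduction

In Bayesian variable selection, a response $y$ is regressed on an unknown subset of $p$ covariates, encoded by $\gamma\in\{0,1\}^p$. With a conjugate prior the regression parameters can be integrated out, which leaves the posterior
$$\pi(\gamma)\propto p(y\mid\gamma)\,p(\gamma)$$
on the model space. The individual adaptation (IA) algorithm of Griffin, Łatuszyński and Steel (2014) samples from $\pi$ by proposing to add or delete each variable independently. The $2p$ proposal probabilities are tuned during the run, with step sizes $\phi_i=O(i^{-\lambda})$ for some $1/2<\lambda\le1$. Theorem 1 of that paper gives ergodicity and a Weak Law of Large Numbers when all these probabilities are confined to $(\epsilon,1-\epsilon)$ with $\epsilon>0$.

Later work retains such bounds. Griffin, Łatuszyński and Steel (2021) and Liang, Livingstone and Griffin (2022) prove ergodicity and strong laws for descendants of IA, and Staerk, Kateri and Ntzoufras (2024) treat a related independence sampler. The bounds make the kernels simultaneously uniformly ergodic. In that setting convergence and its rate are well understood (Andrieu and Moulines, 2006; Roberts and Rosenthal, 2007; Andrieu and Atchadé, 2007; Laitinen and Vihola, 2024). However, a floor $\epsilon$ forces about $\epsilon p$ or more additions into each proposal from a sparse model. It must therefore be tiny when $p$ is large, and the existing guarantees degenerate as it tends to zero.

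Constraints on adapted parameters have been removed for some random walk samplers on $\mathbb R^d$ (Saksman and Vihola, 2010; Vihola, 2011a,b). The closest result is that of Vihola (2011a), who shows that a scale tuned by the acceptance rate stays away from zero because small steps are often accepted. Model space has no arbitrarily small steps, and we will see that the probabilities in IA can tend to zero. The containment condition of Roberts and Rosenthal (2007) then fails. Fort, Moulines and Priouret (2011) give a general criterion that allows this, which we compare with our argument in Section 3.

This paper determines what each of the two bounds is needed for. Without a floor, IA is ergodic whenever $\phi_i=o(i^{-1/2})$, which includes the whole range of step sizes originally prescribed. This condition cannot be weakened to $\phi_i=O(i^{-1/2})$. For $1/2<\lambda<1$, the worst-case root mean squared error after $n$ steps has exact order $n^{-\min(\lambda/2,\,2\lambda-1)}$. Without the ceiling, the algorithm can fail even for these step sizes.

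Section 2 defines the algorithms and Section 3 states the ergodicity results. Section 4 contains the examples showing sharpness, and Section 5 is a discussion. All proofs are in the supplementary material.

## 2 The individual adaptation algorithm without a floor

Let $M\subseteq\{0,1\}^p$ be the support of $\pi$ and let $\pi_{\min}=\min_M\pi$. Two models are *neighbours* if they differ in one variable. We assume that any two models in $M$ are joined by a path of neighbours in $M$. This holds if $\pi$ is strictly positive, and also if such a posterior is restricted to models of bounded size.

The tuning parameter $\eta$ consists of the addition probabilities $\theta_{j,0}=A_j$ and the deletion probabilities $\theta_{j,1}=D_j$. The proposal $q_\eta(\gamma,\cdot)$ flips each coordinate $j$ independently with probability $\theta_{j,\gamma_j}$. Write $a_\eta(\gamma,\gamma')$ for the Metropolis–Hastings acceptance probability. The resulting kernel $P_\eta$ satisfies
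$$\pi(\gamma)P_\eta(\gamma,\gamma')=\min\{\pi(\gamma)q_\eta(\gamma,\gamma'),\ \pi(\gamma')q_\eta(\gamma',\gamma)\},\qquad\gamma\ne\gamma'.\tag{1}$$

We separate the floor $\epsilon_0$ from the ceiling $1-\epsilon_1$, where $\epsilon_0,\epsilon_1\ge0$ and $\epsilon_0+\epsilon_1<1$, by adapting on the scale
$$x_{j,b}=\log\frac{\theta_{j,b}-\epsilon_0}{1-\epsilon_1-\theta_{j,b}}.$$
Fix a target rate $\tau\in(0,1)$, a weight $w\in[0,1]$ and deterministic step sizes $0\le\phi_i\le\bar\phi$. Suppose that step $i$ proposes $\gamma'$ from $\gamma$, and put $a=a_{\eta^{(i)}}(\gamma,\gamma')$ and $a'=a_{\eta^{(i)}}(\gamma',\gamma)$. For each $j$ with $\gamma'_j\ne\gamma_j$, the updates are
$$x_{j,\gamma_j}\leftarrow x_{j,\gamma_j}+\phi_i(a-\tau)(1-wa),\qquad x_{j,\gamma'_j}\leftarrow x_{j,\gamma'_j}+\phi_i(a'-\tau)wa.\tag{2}$$
The second increment is zero if $a=0$. The choice $w=0$ gives the **IA algorithm**, and $w>0$ gives **reverse acceptance probability acceleration (RAPA)**.

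In **multiple chain acceleration (MCA)**, $r$ chains share $\eta$. Either the chains move in turn, one per step, or they all move independently at each step and their increments (2) are added. A *cycle*, in which every chain moves once, has $L=r$ or $L=1$ steps respectively. The joint state at the start of step $i$ is $\Gamma_i\in M^r$, written $\gamma^{(i)}$ if $r=1$. The starting values $\Gamma_1$ and $\eta^{(1)}$ are arbitrary and fixed.

The algorithms of Griffin et al. (2014) are the case $\epsilon_0=\epsilon_1>0$.

## 3 Ergodicity of the algorithms

Let $\Pi=\pi^{\otimes r}$. For $f:M^r\to\mathbb R$ define
$$T_n=\sup_{S\subseteq M^r}|\mathbb P(\Gamma_n\in S)-\Pi(S)|,\qquad e_n(f)^2=\mathbb E\Big(\frac1n\sum_{i=1}^nf(\Gamma_i)-\Pi(f)\Big)^2.$$
An algorithm is *ergodic* if $T_n\to0$ for all starting values. It satisfies a *Strong Law of Large Numbers* if $n^{-1}\sum_{i\le n}f(\Gamma_i)\to\Pi(f)$ almost surely, for every $f$ and all starting values.

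In this section $\epsilon_1>0$. The letters $c,C$ denote positive constants that depend only on $\pi,p,r,\epsilon_1$ and $\bar\phi$. In particular, they do not depend on $\epsilon_0$ or on the starting values. Put
$$V(\eta)=\max_{j,b}\frac1{\theta_{j,b}},\qquad V_n=V(\eta^{(n)}),\qquad s_n=V_1+\sum_{i<n}\phi_i,\qquad v_n=\min\{s_n,1/\epsilon_0\},$$
with $v_n=s_n$ if $\epsilon_0=0$.

A small proposal probability is rarely used, and so it is rarely lowered further. This limits the speed at which it can approach zero.

**Lemma 1.** *We have $\mathbb EV_n^2\le Cv_n^2$. If $\phi_i=o(i^{-1/2})$, then $V_n=o(\sqrt n)$ almost surely.*

Let $K_i^\eta$ be the kernel of step $i$ on $M^r$ with the parameter frozen at $\eta$. Write $K^\eta_{i:n}=K_i^\eta\cdots K_{n-1}^\eta$, with $K^\eta_{n:n}=I$. Let $\|\cdot\|$ be the norm of $L^2(\Pi)$, and call $f$ *centred* if $\Pi(f)=0$. We measure changes of the parameter in relative terms, by
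$$\Delta(\eta,\eta')=\max_{j,b}\max\Big\{\Big|\log\frac{\theta'_{j,b}}{\theta_{j,b}}\Big|,\ \Big|\log\frac{1-\theta'_{j,b}}{1-\theta_{j,b}}\Big|\Big\}.$$

**Lemma 2.** *If $f$ is centred, $i\le n$ and $\Delta(\eta,\eta')\le r\bar\phi$, then*
$$\|K^\eta_{i:n}f\|\le Ce^{-c(n-i)/V(\eta)}\|f\|,\qquad\|(K^{\eta'}_{i:n}-K^\eta_{i:n})f\|\le C\Delta(\eta,\eta')e^{-c(n-i)/V(\eta)}\|f\|.$$

The second bound does not accumulate over the mixing time. Such insensitivity to relative perturbations is known for stationary and exit distributions (O'Cinneide, 1993; Solan and Vieille, 2003; Betz and Le Roux, 2016). Our proof is a standard energy estimate combined with a comparison of Dirichlet forms (cf. Diaconis and Saloff-Coste, 1993).

The main result is the following.

**Theorem 1.** *Let $\epsilon_1>0$ and $\epsilon_0\ge0$. For each of IA, RAPA-IA, MCA-IA and MCA-RAPA-IA, every $n\ge2$ and every $f$ with $|f|\le1$,*
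$$T_n\le C\Big(v_n\max_{n/2\le i<n}\phi_i+\frac{v_n^2}{n^2}\Big),\qquad e_n(f)\le C\Big(\sqrt{\frac{v_n}{n}}+\frac{v_ns_n}{n}\Big).\tag{3}$$
*If $\phi_i=o(i^{-1/2})$, then each algorithm is ergodic and satisfies a Strong Law of Large Numbers, including when $\epsilon_0=0$.*

For $\phi_i=O(i^{-\lambda})$ this gives the following rates, uniformly in the floor.

| | $1/2<\lambda\le2/3$ | $2/3\le\lambda<1$ | $\lambda=1$ |
|---|---|---|---|
| $T_n$ | $n^{1-2\lambda}$ | $n^{1-2\lambda}$ | $(\log n)/n$ |
| $e_n(f)$ | $n^{1-2\lambda}$ | $n^{-\lambda/2}$ | $\sqrt{(\log n)/n}$ |

For a fixed positive floor, (3) reduces to the familiar orders $n^{-\lambda}$ and $n^{-1/2}$.

Assumption A2 of Fort et al. (2011) sums total variation distances between kernels over one mixing time. Even given Lemma 1, verifying it directly from a mixing time $O(s_n)$ and a change $O(\phi_n)$ per step requires $\phi_ns_n^2\to0$, that is, $\lambda>2/3$. Lemma 2 reduces the requirement to $\phi_ns_n\to0$.

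The proof uses only two features of (2). Each move changes $x_{j,b}$ by $O(\phi_i)$, and lowers it with conditional probability $O(\theta_{j,b})$. Theorem 1 therefore holds for any other rule with these features.

The argument also covers parallel tempering (PT) with fixed temperatures. Each chain is then a vector of models with targets $\pi_k(\gamma)\propto p(y\mid\gamma)^{t_k}p(\gamma)$, where $0<t_1<\dots<t_m=1$, and each temperature has its own tuning parameter. A step that updates all temperatures is followed by a Metropolis swap step, in which nothing is adapted.

**Theorem 2.** *With fixed temperatures, Theorem 1 holds for IA-PT, RAPA-IA-PT, MCA-IA-PT and MCA-RAPA-IA-PT. Here $\Pi=(\pi_1\otimes\dots\otimes\pi_m)^{\otimes r}$, the maximum defining $V$ runs over all temperatures, and the constants may depend on $\pi_1,\dots,\pi_m$.*

## 4 Examples

Both examples use the basic IA algorithm, with $r=1$ and $w=0$. Their targets are strictly positive, so each is a posterior under the model prior $p(\gamma)\propto\pi(\gamma)/p(y\mid\gamma)$.

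### 4.1 Three strongly dependent variables

Fix any $\tau\in(0,1)$ and $\epsilon_1\in(0,1)$, and let $\epsilon_0=0$. Put
$$\omega=1-\epsilon_1,\qquad\kappa=\tau^{-1/10},\qquad\delta_0=\frac\tau8(1-\kappa^{-1/2}),\qquad\delta=\frac{\delta_0}{\kappa^{17}+3}.$$
Take $p=4$ and write $\gamma=(z,u)$ with $z\in\{0,1\}^3$. Call $z=000$ and $z=111$ *heavy*, and the other six values *light*. Let $\mu$ be the distribution proportional to $1$ on heavy values and to $\delta$ on light values. Define
$$(f(z),\rho_z)=\begin{cases}(1,\ \kappa^{-12})&\text{if }z_1+z_2+z_3\ge2,\\(-1,\ \kappa^{-13})&\text{otherwise,}\end{cases}\qquad\quad\pi(z,u)=\mu(z)\frac{\rho_z^{\,u}}{1+\rho_z}.$$
We regard $f$ as a function of $\gamma$. By symmetry $\pi(f)=0$, and each of the first three variables has inclusion probability $1/2$. For a small $\xi>0$, start from any model with
$$A_j^{(1)}=D_j^{(1)}=\xi\quad(j\le3),\qquad A_4^{(1)}=\omega\kappa^{-3},\qquad D_4^{(1)}=\frac{\omega}{1+\xi}.$$

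**Theorem 3.** *There are $\xi,c,C>0$, depending only on $\tau$ and $\epsilon_1$, such that the following hold for every non-increasing sequence with $\phi_i\le\xi^2i^{-1/2}$ and $\sum_i\phi_i=\infty$.*

*(a) With probability at least $1/2$, we have $c/s_n\le A_j^{(n)},D_j^{(n)}\le C/s_n$ for all $n$ and all $j\le3$.*

*(b) For all large $n$, $\ \mathbb E\big[n^{-1}\sum_{i\le n}f(\gamma^{(i)})\big]\ge cs_n^2/n$.*

*(c) For all large $n$, $\ e_n(f)\ge c\big(\sqrt{s_n/n}+s_n^2/n\big)$.*

*In particular, for $\phi_i=\xi^2i^{-1/2}$ the algorithm is not ergodic and the Weak Law of Large Numbers fails.*

Part (a) shows that containment fails. Part (c) matches the second bound in (3) up to a constant. Since $|\mathbb Ef(\gamma^{(i)})|\le2T_i$ and $\sum_{i\le n}\phi_is_i=O(s_n^2)$, part (b) implies that $T_n$ is not $o(\phi_ns_n)$. Thus no entry in the table can be improved.

Informally, the bias arises as follows. The chain spends about $s_n$ steps at a time in $\{f=1\}$, and during such a stay $A_4$ drifts up by about $\phi_ns_n$. A larger $A_4$ makes moves between light values of $z$ less likely to be accepted, which prolongs the stay. The opposite happens in $\{f=-1\}$. It is well known that state-dependent tuning can cause bias (e.g. Andrieu and Thoms, 2008). Here the IA rule creates that dependence itself, although its step sizes vanish.

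### 4.2 A nearly flat posterior

**Theorem 4.** *Let $\epsilon_1=0$, $\epsilon_0\in[0,1)$, $p\ge2$ and $\phi_i=\phi_1i^{-\lambda}$ with $\phi_1>0$ and $0<\lambda<1$. Suppose that $\pi(\gamma')/\pi(\gamma)>\tau$ for all $\gamma,\gamma'\in\{0,1\}^p$. If all starting probabilities are close enough to one, then $T_n\not\to0$ and the Weak Law of Large Numbers fails.*

In particular, the original theorem is false with $\epsilon=0$, so the floor and the ceiling must be treated separately.

## 5 Discussion

For the step sizes originally proposed, the validity of individual adaptation depends on the ceiling but not on the floor. A floor can still improve efficiency, since Theorem 3 shows that the rate $n^{-1/2}$ may be lost without it. This quantifies, for IA, the inefficiency without containment described by Łatuszyński and Rosenthal (2014). With $\phi_i=O(1/i)$, the loss is at most a factor of order $\sqrt{\log n}$.

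Our bounds are sharp in the run length, but their constants can be exponential in $p$. They do not give rapid mixing in high dimensions. We have also not treated adaptive temperatures or intractable marginal likelihoods.

## A Supplementary material

### A.1 Proofs of ergodicity results

Let $\mathcal F_i$ be the history up to the start of step $i$, and write $\mathbb E_i=\mathbb E[\,\cdot\mid\mathcal F_i]$. A step changes each $x_{j,b}$ by at most $r\phi_i$, and
$$\frac{d\theta}{dx}=\frac{(\theta-\epsilon_0)(1-\epsilon_1-\theta)}{1-\epsilon_0-\epsilon_1}\le\min\{\theta,\,1-\epsilon_1-\theta\}.$$
Hence
$$\Delta(\eta^{(i)},\eta^{(i+1)})\le r\phi_i,\qquad V_{i+1}\le CV_i.\tag{4}$$
Since the state space is finite, $\|g\|\le\max|g|\le C\|g\|$. For a $\Pi$-reversible kernel $K$ we use the Dirichlet form
$$\mathcal E_K(g,h)=\langle g,(I-K)h\rangle=\tfrac12\sum_{\Gamma,\Gamma'}\Pi(\Gamma)K(\Gamma,\Gamma')\{g(\Gamma')-g(\Gamma)\}\{h(\Gamma')-h(\Gamma)\}.$$

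**Proof of Lemma 1.** Fix $j,b$, and consider a chain at $\gamma$ that is about to move.

If $\gamma_j=b$, the move changes $x_{j,b}$ only when it proposes to flip $j$. This has probability $\theta_{j,b}$.

If $\gamma_j\ne b$, it lowers $x_{j,b}$ only when $\gamma'_j=b$, $a>0$ and $a'<\tau$. The inequality $a'<1$ gives
$$\pi(\gamma)q_\eta(\gamma,\gamma')\le\pi(\gamma')q_\eta(\gamma',\gamma)\le\pi(\gamma')\theta_{j,b}.$$
Summing over such $\gamma'$ bounds their total proposal probability by $\theta_{j,b}/\pi_{\min}$.

Put $W_i=1/\theta_{j,b}^{(i)}$ and $J_i=(W_{i+1}-W_i)^+$. We have shown that $\mathbb P(J_i>0\mid\mathcal F_i)\le r/(\pi_{\min}W_i)$, and (4) gives $J_i\le C\phi_iW_i$. Therefore $\mathbb E_iJ_i\le C\phi_i$ and $\mathbb E_iJ_i^2\le C\phi_i^2W_i$. It follows that
$$0\le W_n\le Cs_n+N_n,\qquad N_n=\sum_{i<n}(J_i-\mathbb E_iJ_i).$$
Thus $\mathbb EW_n\le Cs_n$, and then $\mathbb EN_n^2\le C\sum_{i<n}\phi_i^2s_i\le Cs_n^2$. Since also $W_n\le1/\epsilon_0$, we obtain $\mathbb EW_n^2\le Cv_n^2$. Summing over $j,b$ proves the first claim.

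If $\phi_i=o(i^{-1/2})$, then $s_n=o(\sqrt n)$ and $\sum_i\phi_i^2s_i/i<\infty$. The $L^2$ martingale convergence theorem and Kronecker's lemma give $N_n/\sqrt n\to0$ almost surely. ∎

**Proof of Lemma 2.** Write $K_l=K_l^\eta$, $K_l'=K_l^{\eta'}$, $V=V(\eta)$ and $\Delta=\Delta(\eta,\eta')$. These kernels are self-adjoint contractions which preserve centred functions.

Their diagonal entries are at least $\alpha=\epsilon_1^{pr}$, so their eigenvalues $t$ lie in $[2\alpha-1,1]$. There $1-t^2\ge2\alpha(1-t)$. Hence each such kernel $K$ satisfies
$$\mathcal E_K(g,g)\le C(\|g\|^2-\|Kg\|^2).\tag{5}$$

For neighbours in $M$, the quantity (1) is at least $\pi_{\min}\epsilon_1^{p-1}/V$. As $M$ is connected, $\mathcal E_{P_\eta}(g,g)\ge c\|g\|^2/V$ for centred $g\in L^2(\pi)$. By (5) for a single chain, $P_\eta$ has norm at most $e^{-c/V}$ on centred functions. The same bound holds for $P_\eta^{\otimes r}$, which is the product of the kernels in one cycle. Counting the complete cycles between $i$ and $n$, and using $V\ge1$, proves the first inequality.

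By (1), corresponding off-diagonal entries of $P_\eta$ and $P_{\eta'}$ differ by a factor of at most $e^{p\Delta}$. The diagonal entries therefore differ by at most $C\Delta$, and they are at least $\epsilon_1^p$. Taking products over the moving chains gives $|K_l'-K_l|\le C\Delta\min(K_l,K_l')$ entrywise. The formula for the Dirichlet form and the Cauchy–Schwarz inequality yield
$$|\langle h,(K_l'-K_l)g\rangle|\le C\Delta\,\mathcal E_{K_l'}(h,h)^{1/2}\,\mathcal E_{K_l}(g,g)^{1/2}.\tag{6}$$

Given $h$, set $h_i=h$, $h_{l+1}=K_l'h_l$ and $f_l=K_{l:n}f$. By (5) and (6),
$$\begin{aligned}|\langle h,(K'_{i:n}-K_{i:n})f\rangle|&=\Big|\sum_{l=i}^{n-1}\langle h_l,(K_l'-K_l)f_{l+1}\rangle\Big|\\&\le C\Delta\sum_{l=i}^{n-1}(\|h_l\|^2-\|h_{l+1}\|^2)^{1/2}(\|f_{l+1}\|^2-\|f_l\|^2)^{1/2}\\&\le C\Delta\|h\|\,\|f\|.\end{aligned}$$
The last step uses Cauchy–Schwarz, after which both sums telescope. Thus $\|K'_{i:n}-K_{i:n}\|\le C\Delta$ for all $i\le n$.

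Finally, with $k=\lfloor(i+n)/2\rfloor$, write
$$K'_{i:n}-K_{i:n}=(K'_{i:k}-K_{i:k})K'_{k:n}+K_{i:k}(K'_{k:n}-K_{k:n}).$$
In each term, bound the difference by $C\Delta$ and the other factor by the first inequality, using $V(\eta')\le CV$. ∎

**Proof of Theorem 1.** We may assume that $f$ is centred and $|f|\le2$. The two decompositions below are standard (see Andrieu and Moulines, 2006).

*Total variation.* Put $u_i=K_{i:n}^{\eta^{(i)}}f(\Gamma_i)$, so that $u_n=f(\Gamma_n)$. Since $u_i=\mathbb E_i\big[K_{i+1:n}^{\eta^{(i)}}f(\Gamma_{i+1})\big]$, Lemma 2 and (4) give
$$|\mathbb Eu_{i+1}-\mathbb Eu_i|\le C\phi_i\,\mathbb Ee^{-c(n-i)/V_i}\le C\phi_i\min\Big\{1,\frac{v_n^2}{(n-i)^2}\Big\}.$$
The last step uses $e^{-t}\le\min(1,t^{-2})$ and Lemma 1. In the same way, $|\mathbb Eu_{\lceil n/2\rceil}|\le Cv_n^2/n^2$. Now sum over $\lceil n/2\rceil\le i<n$ and use $\sum_{l\ge1}\min(1,v_n^2/l^2)\le Cv_n$. Taking $f=\mathbf 1_S-\Pi(S)$ proves the first bound in (3).

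*Averages.* Let $G_i^\eta=\sum_{n\ge i}K_{i:n}^\eta f$. Then $G_i^\eta=f+K_i^\eta G_{i+1}^\eta$ and $G_{i+L}^\eta=G_i^\eta$. Summing the bounds of Lemma 2 gives
$$\|G_i^\eta\|\le CV(\eta)\|f\|,\qquad\|G_i^{\eta'}-G_i^\eta\|\le C\Delta(\eta,\eta')V(\eta)\|f\|.\tag{7}$$
Dropping $\eta$ from the notation and using periodicity, we have
$$\sum_{l=1}^L(\|G_{l+1}\|^2-\|K_lG_{l+1}\|^2)=\sum_{l=1}^L(\|G_l\|^2-\|G_l-f\|^2)\le CV(\eta)\|f\|^2.$$
Each term on the left is the $\Pi$-average of a one-step conditional variance. Hence, at every state,
$$K_l(G_{l+1}^2)-(K_lG_{l+1})^2\le CV(\eta)\|f\|^2.\tag{8}$$

Now write
$$\sum_{i=1}^nf(\Gamma_i)=G_1^{\eta^{(1)}}(\Gamma_1)-G_{n+1}^{\eta^{(n+1)}}(\Gamma_{n+1})+\sum_{i=1}^n\zeta_i+\sum_{i=1}^nR_i,\tag{9}$$
where
$$\zeta_i=G_{i+1}^{\eta^{(i)}}(\Gamma_{i+1})-\mathbb E_i\big[G_{i+1}^{\eta^{(i)}}(\Gamma_{i+1})\big],\qquad R_i=\big(G_{i+1}^{\eta^{(i+1)}}-G_{i+1}^{\eta^{(i)}}\big)(\Gamma_{i+1}).$$
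By (4), (7) and (8), the boundary terms are $O(V_1+V_n)$, while $\mathbb E_i\zeta_i^2\le CV_i$ and $|R_i|\le C\phi_iV_i$. Lemma 1 bounds the $L^2(\mathbb P)$ norms of the boundary terms and the two sums by $Cv_n$, $C\sqrt{nv_n}$ and $Cv_ns_n$ respectively. This proves the second bound in (3).

*Limits.* If $\phi_i=o(i^{-1/2})$, then $s_n=o(\sqrt n)$, so $T_n\to0$. By Lemma 1, $V_n/n\to0$ and $\phi_nV_n\to0$ almost surely. Also $\sum_i\mathbb E\zeta_i^2/i^2\le C\sum_is_i/i^2<\infty$, so $n^{-1}\sum_{i\le n}\zeta_i\to0$ almost surely. The strong law follows from (9).

The argument for averages is unchanged if $f$ is replaced by an $L$-periodic sequence of centred functions. It therefore also covers output recorded once per cycle. ∎

**Proof of Theorem 2.** Lemma 1 applies at each temperature. The frozen kernels are again $\Pi$-reversible and periodic in the step number. Inequalities (5) and (6) hold as before for the updating steps. They are not needed for swap steps, where $K_l'-K_l=0$.

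The product over a cycle is the $r$-fold tensor power of $(P_1\otimes\dots\otimes P_m)S$, where $P_k$ is the frozen kernel for $\pi_k$ and $S$ is the swap kernel. Since $S$ is a contraction preserving centred functions, this product has norm at most $e^{-c/V}$ on them. So Lemma 2 holds, and the proof of Theorem 1 applies unchanged. ∎

### A.2 Proofs for the examples

**Proof of Theorem 3.** Take $\bar\phi=1$. All constants, including those in $O(\cdot)$, now depend only on $\tau$ and $\epsilon_1$. They do not depend on $\xi$, which we decrease whenever necessary. We have $s_1=1/\xi$ and $s_i\le1/\xi+2\xi^2\sqrt i$, so
$$\phi_i\le\xi,\qquad1/s_i\le\xi,\qquad\phi_is_i\le3\xi,\qquad s_{i+1}\le2s_i.\tag{10}$$

Write $A=A_4^{(i)}$, $D=D_4^{(i)}$, $P_i=P_{\eta^{(i)}}$ and $\bar s_i=s_1+\frac\tau2\sum_{l<i}\phi_l$, so that $\tau s_i/2\le\bar s_i\le s_i$. Let $\nu$ be the first time at which one of the following conditions fails:

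- (G1) $\kappa^{-1/2}\le\bar s_i\theta_{j,b}^{(i)}\le\kappa^{1/2}$ for $j\le3$ and $b=0,1$;
- (G2) $\kappa^{-4}\le A/\omega\le\kappa^{-1}$;
- (G3) $D\ge\omega/(1+2\xi)$.

All three hold at time 1. For small $\xi$, (G3) implies $D\ge\omega\kappa^{-1/2}$.

Let $Z_i=(I-P_i)^{-1}$ on centred functions. By (4) and (7),
$$\|Z_i\|\le Cs_i\quad(i\le\nu),\qquad\|Z_{i+1}-Z_i\|\le C\Delta(\eta^{(i)},\eta^{(i+1)})s_i\le C\phi_is_i\quad(i<\nu).\tag{11}$$

*Step 1: the kernel for $i<\nu$.* Let $\ell(z,z')$ be the proposal probability for the first three coordinates. Put
$$m=\pi(z,0)\ell(z,z'),\qquad m'=\pi(z',0)\ell(z',z),\qquad h(z,z')=\min(m,m').$$
Conditions (G1)–(G3) imply
$$\kappa^8\le\frac A{D\rho_z}\le\kappa^{13},\qquad\kappa^{-4}\frac{\mu(z)}{\mu(z')}\le\frac m{m'}\le\kappa^4\frac{\mu(z)}{\mu(z')}.\tag{12}$$
A proposal that flips only $u$ is therefore accepted with probability $D\rho_z/A$ from $u=0$, and with probability 1 from $u=1$. The Hastings ratio of any proposal is $m'/m$ times one of $1$, $\rho_{z'}/\rho_z$, $D\rho_{z'}/A$ and $A/(D\rho_z)$. So a proposal from a heavy $z$ to a light $z'$ is accepted with probability at most $\kappa^{17}\delta$.

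By (1), the symmetric flows $F(\gamma,\gamma')=\pi(\gamma)P_i(\gamma,\gamma')$ between distinct states are
$$\begin{aligned}F((z,0),(z',0))&=(1-A)h(z,z'),\\F((z,1),(z',1))&=(1-D)\min(\rho_zm,\rho_{z'}m'),\\F((z,0),(z',1))&=\min(Am,D\rho_{z'}m').\end{aligned}\tag{13}$$
A proposal changes $z$ with probability $O(1/s_i)$, and changes two or more of its coordinates with probability $O(1/s_i^2)$. For neighbours $z\sim z'$, both $h(z,z')$ and $P_i((z,u),(z',u))$ are at least $c/s_i$. Also $P_i((z,1),(z,0))\ge c$.

By (12), the ratio $Am/(D\rho_{z'}m')$ is at least $\kappa^4$ unless $z$ is light and $z'$ is heavy. In that case it is at most $\kappa^{17}\delta\le\kappa^{-10}$, and $m=h(z,z')$. Changing $A$ by a factor of at most $\kappa$ therefore does not alter which term attains the last minimum in (13).

For every $i$, define a matrix $Q_i$ with zero row sums by requiring that $\pi(\gamma)Q_i(\gamma,\gamma')$ be symmetric, with off-diagonal values

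- $-h(z,z')$ on the pairs $\{(z,0),(z',0)\}$;
- $h(z,z')$ on the pairs $\{(z,0),(z',1)\}$ with $z$ light and $z'$ heavy;
- zero on all other pairs.

Then $Q_i$ is self-adjoint and maps into the centred functions. If $i<\nu$ and step $i$ changes only $A$, then (13) and $e^{\phi_i}\le\kappa$ give
$$P_{i+1}-P_i=(A_4^{(i+1)}-A)\,Q_i.\tag{14}$$
In any step, each $h(z,z')$ changes by a factor of at most $e^{3\phi_i}$. Hence
$$\|Q_i\|\le C/s_i,\qquad\|Q_{i+1}-Q_i\|\le C\phi_i/s_i\qquad(i<\nu).\tag{15}$$

*Step 2: an averaging estimate.* Let $d\in\{0,1\}$. Suppose that $b_i$ are $\mathcal F_i$-measurable centred functions with $\|b_i\|\le Cs_i^d$ and $\|b_{i+1}-b_i\|\le C\phi_is_i^d$ for $i<\nu$. We claim that
$$\sum_{i<n\wedge\nu}\phi_ib_i(\gamma^{(i)})=N_n+O(\xi s_n^{d+1}),\tag{16}$$
where $N$ is a martingale with $N_1=0$ and $\mathbb E_i(N_{i+1}-N_i)^2\le C\phi_i^2s_i^{2d+1}$.

Put $k_i=\phi_iZ_ib_i$. The $i$-th summand equals
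$$\{k_i(\gamma^{(i+1)})-P_ik_i(\gamma^{(i)})\}+\{k_i(\gamma^{(i)})-k_{i+1}(\gamma^{(i+1)})\}+(k_{i+1}-k_i)(\gamma^{(i+1)}).$$
The first terms form $N$, and (8) applied to $\phi_ib_i$ gives the variance bound. The second terms telescope, and $\|k_i\|\le C\xi s_i^d$ for $i\le\nu$. For the third terms, (11) gives
$$\|k_{i+1}-k_i\|\le C\{\phi_i^2+(\phi_i-\phi_{i+1})\}s_i^{d+1}.$$
By (10), these bounds sum to at most $C\xi s_n^{d+1}$. This proves (16).

*Step 3: $\mathbb P(\nu<\infty)\to0$ as $\xi\to0$, uniformly in the step sizes.*

We start with (G1). Fix $j\le3$ and $b$, and let $W_i=1/\theta_{j,b}^{(i)}=(1+e^{-x_{j,b}^{(i)}})/\omega$. If $\gamma_j^{(i)}=b$, a flip of $j$ is proposed with probability $1/W_i$, and then
$$W_{i+1}-W_i=(W_i-1/\omega)(e^{\phi_i(\tau-a)}-1).$$
In all other cases $W_{i+1}=W_i$. For $i<\nu$ we therefore have $\mathbb E_i(W_{i+1}-W_i)^2\le C\phi_i^2s_i$ and
$$\mathbb E_i(W_{i+1}-W_i)=\phi_i\{\mathbf 1(\gamma_j^{(i)}=b)(\tau-\bar a_i)+O(\xi)\},$$
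where $\bar a_i$ is the mean acceptance probability given $\mathcal F_i$ and that a flip of $j$ is proposed. From a heavy $z$, such a proposal leads to a light $z'$ with probability $1-O(\xi)$. Step 1 thus gives
$$0\le\bar a_i\le\mathbf 1(z^{(i)}\text{ is light})+\kappa^{17}\delta+C\xi.$$

The two indicators above have $\pi$-means $1/2$ and at most $3\delta$. Apply (16) with $d=0$ to their centred versions. For $n\le\nu$ we obtain
$$|W_n-\bar s_n|\le(\delta_0+C\xi)s_n+|N_n^1|+|N_n^2|+|N_n^3|,$$
where each $N^k$ is a martingale starting at zero whose $i$-th increment has second moment at most $C\phi_i^2s_i$.

The Hájek–Rényi inequality for martingales (Chow, 1960) states that
$$\mathbb P\Big(\sup_n|N_n|/s_n\ge t\Big)\le t^{-2}\sum_i\mathbb E(N_{i+1}-N_i)^2/s_{i+1}^2$$
for $N_1=0$ and any positive non-decreasing sequence $s_n$. Here the sum is at most
$$C\sum_i\frac{\phi_i^2}{s_i}\le C\xi\sum_i\frac{\phi_i}{s_is_{i+1}}\le\frac{C\xi}{s_1}=C\xi^2.$$
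Take $t=\delta_0/2$ and $\xi$ small. Outside an event of probability $O(\xi^2)$, for all $j\le3$, $b$ and $n\le\nu$,
$$|W_n-\bar s_n|\le4\delta_0s_n\le(1-\kappa^{-1/2})\bar s_n.$$
As $2-\kappa^{-1/2}\le\kappa^{1/2}$, condition (G1) then holds up to and including time $\nu$.

For (G2) and (G3) we use an excursion argument similar to that of Vihola (2011a). The coordinate $x_{4,0}$ changes only from states with $u=0$. At such states, for $i<\nu$, Step 1 shows that its conditional mean increment is $\phi_i\{D\rho_z-\tau A+O(\xi)\}$. Since $D\rho_z/(\tau\omega)\in[\kappa^{-7/2},\kappa^{-2}]$, this is at most $-c\phi_i$ if $A>\omega\kappa^{-3/2}$, and at least $c\phi_i$ if $A<\omega\kappa^{-15/4}$. Let $x^+$ and $x^-$ be the values of $x_{4,0}$ at these two thresholds. The coordinate $x_{4,1}$ changes only from states with $u=1$, where its conditional mean increment is $\phi_i\{D(1-\tau)+O(\xi)\}\ge c\phi_i$.

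Let $Y_i$ be any one of
$$x_{4,0}^{(i)}-x^+,\qquad x^--x_{4,0}^{(i)},\qquad x_{4,1}^{(1)}-x_{4,1}^{(i)}.$$
Then $Y_1\le0$, and (G2) or (G3) can fail only if one of these processes exceeds a constant $y_0>0$ that does not depend on $\xi$. For some $\mathcal F_i$-measurable indicator $I_i$ and constant $c_0\in(0,1]$, we have $|Y_{i+1}-Y_i|\le\phi_iI_i$ and
$$\mathbb E_i(Y_{i+1}-Y_i)\le-c_0\phi_iI_i\quad\text{on }\{i<\nu,\ Y_i>0\}.$$

Fix $l$. Since $e^t\le1+t+t^2$ for $|t|\le1$ and the step sizes are non-increasing, the process $\exp(c_0Y_i/\phi_l)$, $i\ge l+1$, is a supermartingale when stopped at $\nu$ or when $Y$ next enters $(-\infty,0]$. On $\{l<\nu,\ Y_l\le0\}$ it starts at a value of at most $e$. So an excursion beginning at step $l$ reaches $y_0$ by time $\nu$ with probability at most $\exp(1-c_0y_0/\phi_l)$. Summing over $l$ and the three processes gives
$$\mathbb P(\nu<\infty)\le C\xi^2+3e\sum_{l\ge1}\exp(-c_0y_0\sqrt l/\xi^2),$$
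which tends to zero with $\xi$. Part (a) now follows from (G1).

*Step 4: the Poisson equation and its derivative.* Put $g_i=Z_if$ and $\chi_i=Z_iQ_ig_i$. Throughout this step $i<\nu$. By (11) and (15),
$$\|g_i\|+\|\chi_i\|\le Cs_i,\qquad\|Q_ig_i\|\le C,\qquad\|\chi_{i+1}-\chi_i\|\le C\phi_is_i.\tag{17}$$
Evaluate $(I-P_i)g_i=f$ and $(I-P_i)\chi_i=Q_ig_i$ at $(z,1)$. Moves that change $z$ contribute $O(1)$, and $P_i((z,1),(z,0))\ge c$. Hence
$$|g_i(z,1)-g_i(z,0)|+|\chi_i(z,1)-\chi_i(z,0)|\le C.\tag{18}$$

Write $\nabla(z,z')=g_i(z',0)-g_i(z,0)$, and let $k$ be a function of $z$ with $|k|\le1$. In the identity $\langle f,k\rangle=\mathcal E_{P_i}(g_i,k)$, pairs that differ in two or more coordinates of $z$ contribute $O(1/s_i)$. Using (18) for the remaining pairs, we get
$$|\langle f,k\rangle|\le\frac C{s_i}\Big(1+\max\{|\nabla(z,z')|:z\sim z',\ k(z)\ne k(z')\}\Big).$$
Recall that $s_i\ge1/\xi$ is large. The choices $k=f$ and $k=\mathbf 1_{\{z\}}$ give, respectively:

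(i) Some neighbours $z,z'$ with $f(z)\ne f(z')$ satisfy $|\nabla(z,z')|\ge cs_i$. Such neighbours are both light.

(ii) Every $z$ has a neighbour $z'$ with $|\nabla(z,z')|\ge cs_i$.

Since $Z_i$ is self-adjoint, the definition of $Q_i$ yields
$$\langle f,\chi_i\rangle=\langle g_i,Q_ig_i\rangle=\sum_{\{z,z'\}}h(z,z')\nabla(z,z')^2-\sum_{\substack{z\text{ light}\\z'\text{ heavy}}}h(z,z')\{g_i(z',1)-g_i(z,0)\}^2,$$
where the first sum is over unordered pairs. By (17), (18) and $h(z,z')=O(1/s_i)$, the second sum cancels the light–heavy terms of the first up to $O(1)$. The other terms are non-negative, and by (i) one of them is at least $cs_i$. For small $\xi$, therefore,
$$\langle f,\chi_i\rangle\ge cs_i.\tag{19}$$

*Step 5: the bias.* In (9) we now have $R_i=(g_{i+1}-g_i)(\gamma^{(i+1)})$. Let $i<\nu$ and $\gamma^{(i)}=(z,u)$. If nothing is proposed to change, then $R_i=0$. There are three other cases.

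- *The proposal changes $z$.* This has probability $O(\xi)$, and $|R_i|\le C\phi_is_i$.
- *The proposal only changes $u$ from 1 to 0.* Only $D$ is updated, and it increases by at most $\phi_i(\omega-D)\le2\xi\phi_i$. Thus $\Delta(\eta^{(i)},\eta^{(i+1)})\le C\xi\phi_i$, and (11) gives $|R_i|\le C\xi\phi_is_i$.
- *The proposal only changes $u$ from 0 to 1.* From $u=0$ this has probability $A\{1+O(\xi)\}$. Only $A$ is updated.

In the last case,
$$A_4^{(i+1)}-A=\phi_i(1-A/\omega)(D\rho_z-\tau A)+O(\phi_i^2).$$
By (11), (14) and (17),
$$g_{i+1}-g_i=Z_{i+1}(P_{i+1}-P_i)g_i=(A_4^{(i+1)}-A)\{\chi_i+O(\phi_is_i)\},$$
and $\chi_i(\gamma^{(i+1)})=\chi_i(z,0)+O(1)$ by (18). Combining the cases and using (10), we obtain
$$\mathbb E_iR_i=\phi_iB_i(\gamma^{(i)})+O(\xi\phi_is_i),\qquad B_i(z,u)=A(1-A/\omega)(D\rho_z-\tau A)(1-u)\chi_i(z,0).\tag{20}$$

The stationary mean of $B_i$ is
$$\pi(B_i)=A(1-A/\omega)\sum_z\mu(z)\Big(D-\frac{D+\tau A}{1+\rho_z}\Big)\chi_i(z,0).$$
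Now $\rho_z$ takes two values, the larger one where $f=1$. The bracket therefore equals $\alpha_i+\beta_if(z)$ with $|\alpha_i|\le C$ and $c\le\beta_i\le C$. By (18), the sum is $\alpha_i\pi(\chi_i)+\beta_i\langle f,\chi_i\rangle+O(1)$. Since $\pi(\chi_i)=0$, (19) and (G2) give $\pi(B_i)\ge c_1s_i$ for a constant $c_1>0$.

By (17), the functions $b_i=B_i-\pi(B_i)$ satisfy the conditions of Step 2 with $d=1$. Taking expectations in (16) and (20) gives
$$\mathbb E\sum_{i\le n}R_i\mathbf 1(i<\nu)\ge c_1\mathbb P(\nu=\infty)\sum_{i\le n}\phi_is_i-C\xi s_n^2.$$
For the remaining terms, $|R_i|\le C\phi_iV_i$. Lemma 1, whose constant does not depend on $\xi$, and Cauchy–Schwarz give
$$\mathbb E\sum_{i\le n}|R_i|\mathbf 1(i\ge\nu)\le C\,\mathbb P(\nu<\infty)^{1/2}s_n^2.$$
The boundary terms in (9) have expectation $O(s_n)=O(\xi s_n^2)$. Also $s_{i+1}^2-s_i^2\le3\phi_is_i$. Altogether,
$$\mathbb E\sum_{i\le n}f(\gamma^{(i)})\ge\frac{c_1}3\,\mathbb P(\nu=\infty)(s_n^2-s_1^2)-C\{\xi+\mathbb P(\nu<\infty)^{1/2}\}s_n^2.$$
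By Step 3 we can fix $\xi$ so small that the right side is at least $cs_n^2$ whenever $s_n\ge2s_1$. Since $s_n\to\infty$, this proves (b).

*Step 6: the mean squared error.* As $P_ig_i-g_i=-f$ and $f^2=1$,
$$\mathbb E_i\zeta_i^2=\sum_{\gamma'}P_i(\gamma^{(i)},\gamma')\{g_i(\gamma')-g_i(\gamma^{(i)})\}^2-1.$$
For $i<\nu$ this is at least $cs_i$, by (ii), (18) and the bound $P_i((z,u),(z',u))\ge c/s_i$ for neighbours. The sequence $s_i$ is concave, so $\sum_{i\le n}s_i\ge ns_n/2$. Hence $\mathbb E(\sum_{i\le n}\zeta_i)^2\ge cns_n$.

The other terms in (9) have $L^2(\mathbb P)$ norm at most $Cs_n^2$, so $ne_n(f)\ge c\sqrt{ns_n}-Cs_n^2$. Part (b) gives $ne_n(f)\ge cs_n^2$ for large $n$. A convex combination of these two inequalities proves (c).

Finally, if $\phi_i=\xi^2i^{-1/2}$, then $s_n^2/n\to4\xi^4$. By (b), the means of the bounded averages $n^{-1}\sum_{i\le n}f(\gamma^{(i)})$ stay away from $\pi(f)=0$. This rules out both $T_n\to0$ and the weak law. ∎

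**Proof of Theorem 4.** Write $\min\pi/\max\pi=\tau+2\beta$ with $\beta>0$, and let $x_*=\min_{j,b}x_{j,b}^{(1)}$. Since $\epsilon_1=0$, we have $1-\theta_{j,b}\le e^{-x_{j,b}}$. Take $x_*>0$ so large that $(1-e^{-x_*})^p(\tau+2\beta)\ge\tau+\beta$. Implement the acceptance decisions with independent uniform variables $U_i$.

Let $E_i$ be the event that each of the first $i-1$ proposals flips all $p$ coordinates. By induction, on $E_i$ each of these proposals has acceptance probability at least $\tau+\beta$, and no $x_{j,b}$ has decreased. If also $2k<i$ and $U_{2k-1}\le\tau$, then steps $2k-1$ and $2k$ start from complementary models. Together they raise every $x_{j,b}$ by at least $\beta\phi_i$. Thus, on $E_i$,
$$\min_{j,b}x_{j,b}^{(i)}\ge x_*+\beta\phi_iH_i,\qquad H_i=\#\{k\ge1:2k<i,\ U_{2k-1}\le\tau\}.$$
The variable $H_i$ is binomial and $\mathcal F_i$-measurable, so
$$\mathbb P(E_i\setminus E_{i+1})\le pe^{-x_*}\,\mathbb Ee^{-\beta\phi_iH_i}=pe^{-x_*}\{1-\tau(1-e^{-\beta\phi_i})\}^{\lfloor(i-1)/2\rfloor}.$$
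The last factor does not depend on $x_*$ and decays exponentially in $i^{1-\lambda}$, so it is summable.

With probability $1-O(e^{-x_*})$, the chain therefore stays for ever in the set $S$ consisting of $\gamma^{(1)}$ and its complement. As $p\ge2$, we have $\pi(S)<1$. Both conclusions follow once $x_*$ is large. ∎
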